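\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\de}{\,\mathrm{d}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\supp}{supp}
\newcommand{\step}[2]{\smallskip\noindent\textit{\underline{Step #1}: #2.}}
\numberwithin{equation}{section}

\subjclass[2020]{35Q89, 35F21, 37J51, 49N80, 60F10}
\keywords{Mean Field Games; vanishing viscosity; selection principle; weak KAM theory; quasi-potential}

\begin{document}

\title[Selection by vanishing viscosity for ergodic MFGs]{A generic selection principle for the vanishing viscosity approximation of ergodic Mean Field Games with nonlocal coupling}
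\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider ergodic Mean Field Games on the torus with a smooth uniformly convex Hamiltonian of quadratic growth, a $C^2$ potential and a strictly monotone regularizing coupling. For a nonempty open set of potentials the first-order system has a continuum of value functions. We prove that nevertheless, in every dimension and for a residual set of potentials, the whole family of viscous solutions converges as the viscosity vanishes. We identify the limit when the Aubry set has finitely many static classes, all occupied by the population, and the shocks are nondegenerate. These conditions hold for a dense set of potentials, and the one on the shocks is automatic in dimensions one and two. The limit is the only solution for which, however the classes are split into two groups, noise-induced transitions have the same exponential cost in both directions.
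\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the limit $\e\to0$ in the ergodic Mean Field Games (MFGs) system
\begin{equation}\label{visc}\tag{$\e$-MFG}
\begin{cases}
\lambda_\e-\e\Delta u_\e+H(x,Du_\e)=V+F[m_\e]&\text{on }\T^d,\\
-\e\Delta m_\e-\dive(m_\e D_pH(x,Du_\e))=0&\text{on }\T^d,\\
m_\e\in\mathcal P(\T^d),\qquad \int_{\T^d}u_\e\de x=0.
\end{cases}
\end{equation}
Here $\lambda_\e$ is the optimal long-run cost of a player, $-D_pH(x,Du_\e)$ is the optimal feedback and $m_\e$ is the stationary law of the population. The system goes back to Lasry and Lions \cite{LL}. It describes the regime in which a monotone game with a long horizon spends most of its time \cite{CP}. We ask whether $u_\e$ has a limit when the first-order system has many solutions.

Throughout, $V\in C^2(\T^d)$, $H\in C^\infty(\T^d\times\R^d)$, and for some $0<\theta\le\Theta$ and $C_H>0$,
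\begin{equation}\label{H}\tag{H}
\theta\,\mathbb I_d\le D^2_{pp}H(x,p)\le\Theta\,\mathbb I_d,\qquad |D_xH(x,p)|\le C_H(1+|p|^2).
\end{equation}
The coupling $F:\mathcal P(\T^d)\to C^2(\T^d)$ is continuous for the weak-$*$ topology and strictly monotone:
\begin{equation}\label{F}\tag{F}
\int_{\T^d}(F[m_1]-F[m_2])\de(m_1-m_2)>0\qquad\text{if }m_1\ne m_2.
\end{equation}
Convolution with a smooth kernel with positive Fourier coefficients is an example.

\subsection{Uniqueness: state of the art}
For $\e>0$ there is a unique classical solution \cite{LL}. The first-order system
\begin{equation}\label{mfg}\tag{MFG}
\lambda+H(x,Du)=V+F[m],\qquad \dive(mD_pH(x,Du))=0
\end{equation}
was studied by Cardaliaguet \cite{Car} through weak KAM theory. By a solution we mean a triple in which $u$ is a viscosity solution and $m$ is the projection of a Mather measure. Monotonicity determines $\lambda$ and $m$, but $u$ can be any viscosity solution of
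\begin{equation}\label{HJ}\tag{HJ}
H(x,Du)=g\quad\text{on }\T^d,\qquad g:=V+F[m]-\lambda.
\end{equation}
These solutions are parametrized by their values on the static classes of the Aubry set $\cA$; see Section \ref{sec:prel}. Different solutions send a player towards different classes. Without coupling, a generic potential has a single class, by Ma\~n\'e's theorem \cite{Mane}. A monotone coupling can instead spread the population over several classes and equalize their costs. We shall see that the resulting non-uniqueness survives perturbation.

\subsection{The vanishing viscosity method as a selection principle}
For finite horizons, rates of convergence were obtained by Tang and Zhang \cite{TZ}, Yu, Du and Tang \cite{YDT}, and Ciampa and Goffi \cite{CG}, in settings where the limit problem is well posed. The introduction of \cite{CG} expresses the expectation that viscosity singles out one solution when there are several. That remark is our starting point.

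For the single equation \eqref{HJ}, the question was raised by Jauslin, Kreiss and Moser \cite{JKM}. Convergence is known when $\cA$ consists of finitely many hyperbolic orbits and the asymptotics of the viscous ergodic constant favour exactly one of them \cite{AIPS,IS}. The limit is then the Peierls barrier of that orbit. Liu, Tran and Yu have shown that convergence can fail for mechanical Hamiltonians; see the account in \cite{MNT}. For stationary MFGs, selection by vanishing \emph{discount} has been studied with local couplings \cite{GMT,Terai}; see also \cite{IMWX} for nonlocal ones. None of these results covers \eqref{visc} when several classes keep a positive mass, so that none of them is favoured.

In that case a different mechanism operates. The noise moves players between classes at exponentially small rates, and the opposite fluxes must cancel. The exponents are given by a quasi-potential $Q_u$, in the sense of Freidlin and Wentzell \cite{FW}, for the drift $-D_pH(x,Du)$. Since $Q_u$ depends on $u$, the cancellation is an equation for $u$.

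There are two difficulties. First, the drift jumps across the shocks of $u$, and a transition may run along a shock, inside the viscous layer. The shock set can be very irregular, so results for flat interfaces such as \cite{BDE} do not apply. We classify the viscous profiles and straighten the layers. We then use subadditivity, as in the metric problem of homogenization theory \cite{AT}. Second, for general $H$ the drifts of two solutions do not differ by a gradient, and their transition costs are not ordered. We compare them only up to the cheapest point at which the two drifts start to differ.

\subsection{Main contributions}
We use two conditions on the limit problem. Here $D^*u(x)$ is the set of reachable gradients and $\mathscr H^1$ is the one-dimensional Hausdorff measure.
\begin{itemize}
\item[(A1)] There are finitely many static classes, and each has positive $m$-measure.
\item[(A2)] For every solution $u$ of \eqref{HJ}, the set $D^*u(x)$ is affinely independent for $\mathscr H^1$-a.e.\ $x$.
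\end{itemize}
Condition (A2) always holds if $d\le2$. A \emph{cut} is a partition of $\cA$ into two nonempty unions of static classes $K,K'$. Under \eqref{H} and \eqref{F} we prove the following.
\begin{itemize}
\item Assume (A1), and either (A2) or $\theta=\Theta$. Then $Q_u$ is well defined for every solution $u$. Exactly one solution $u_*$ with zero mean satisfies
\[
\min_{K\times K'}Q_{u_*}=\min_{K'\times K}Q_{u_*}\qquad\text{for every cut},
\]
and $u_\e\to u_*$ uniformly (Theorem \ref{main}).
\item In every dimension, (A1) and (A2) hold for a dense set of $V\in C^2(\T^d)$, and the whole family $u_\e$ converges for a residual set of $V$ (Theorem \ref{generic}).
\item This generic convergence is not a consequence of generic uniqueness. For every $N$, there are at least $N$ static classes for all $V$ in a nonempty open set (Theorem \ref{generic}).
\end{itemize}
We do not obtain a rate, and we do not claim convergence for every $V$.

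\section{Preliminaries}\label{sec:prel}
We write $|x-y|$ also for the distance on $\T^d$, and $f(K,K')=\min_{K\times K'}f$ for a function $f$ of two points.

Let $g\in C^2(\T^d)$ be such that $H(x,Du)=g$ has a viscosity solution. Set $L(x,v)=\max_p(-p\cdot v-H(x,p))$. The action of a curve is $\int(L(\gamma,\dot\gamma)+g(\gamma))\de t$, and $S(x,y)$ is the infimum of the action over curves of any duration from $x$ to $y$. The Aubry set $\cA$ consists of the points $y$ for which $S(\cdot,y)$ is a solution. Its static classes are defined by the relation $S(x,y)+S(y,x)=0$. For a function $v$ we put
\[
c_v(x,y)=S(x,y)+v(y)-v(x).
\]
We use the following standard facts \cite{CS,Fathi,FS,Mane}.
\begin{itemize}
\item[(K1)] $S$ is Lipschitz, vanishes on the diagonal and satisfies the triangle inequality. A function $v$ is a viscosity subsolution if and only if it is a Lipschitz a.e.\ subsolution, and if and only if $c_v\ge0$. In that case $c_v(x,y)=0$ for $x,y$ in the same class.
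\item[(K2)] $\cA$ and its classes are nonempty and compact. No $C^1$ subsolution is strict at a point of $\cA$, and some $C^1$ subsolution is strict on all of $\T^d\setminus\cA$.
\item[(K3)] A solution $u$ is semiconcave, and $D^+u(x)$ is the convex hull of $D^*u(x)=\{p\in D^+u(x):H(x,p)=g(x)\}$. A curve is \emph{calibrated} if its action on each $[s,t]$ equals $u(\gamma(s))-u(\gamma(t))$. The function $u$ is differentiable on $\cA$ and at interior points of calibrated curves, along which $(x,p,z)=(\gamma,Du(\gamma),u(\gamma))$ solves
\begin{equation}\label{char}
\dot x=-D_pH,\qquad \dot p=D_xH-Dg,\qquad \dot z=-p\cdot D_pH.
\end{equation}
Each $p\in D^*u(x)$ is the initial momentum of a calibrated curve on $[0,\infty)$, which accumulates on $\cA$. In particular $c_u(x,\cA)=0$ for all $x$.
\item[(K4)] A compactly supported probability $\mu$ on $\T^d\times\R^d$ is \emph{closed} if $\int D\varphi(x)\cdot v\de\mu=0$ for all smooth $\varphi$. Solvability of $H(x,Du)=g$ is equivalent to $\min\int(L+g)\de\mu=0$, the minimum being over closed measures. The minimizers are the Mather measures. They are invariant under the Euler--Lagrange flow and form the closed convex hull of the ergodic ones. The projection of an ergodic one is supported in a single static class.
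\end{itemize}

\begin{defn}
An \emph{approximation} of a solution $u$ of \eqref{HJ} is a sequence $(\e_n,u_n)$ with $0<\e_n\to0$ and $u_n\in C^2(\T^d)$, such that $|Du_n|\le C_0$ and $D^2u_n\le C_0\mathbb I_d$ for some $C_0>0$, and
\[
u_n\to u,\qquad g_n:=-\e_n\Delta u_n+H(x,Du_n)\to g\qquad\text{uniformly}.
\]
\end{defn}

\begin{lem}\label{compact}
The pair $(\lambda,m)$ in \eqref{mfg} is unique, and every solution of \eqref{HJ} has an approximation. Let $(\lambda_n,u_n,m_n)$ solve \eqref{visc} with viscosities $\e_n\to0$ and potentials $V_n\to V$ in $C^2$. Then $\lambda_n\to\lambda$, $m_n\to m$ weakly-$*$, and every subsequence of $(\e_n,u_n)$ contains an approximation of a solution of \eqref{HJ}.
\end{lem}

\begin{proof}
Given two solutions of \eqref{mfg}, use the Mather measure of each as a competitor for the other. The sum of the two inequalities is $\int(F[m_1]-F[m_2])\de(m_1-m_2)\le0$. So $m_1=m_2$, and $\lambda_1=\lambda_2$ by (K4).

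We recall the classical bounds for $\delta v-\e\Delta v+H(x,Dv)=f$, where $\delta\in\{0,1\}$, $\e\le1$, $|f|+|Df|\le C$ and $D^2f\le C\mathbb I_d$. The maximum principle bounds $\delta v$. At a maximum of $|Dv|$ one has $\e|D^2v|^2\le C(1+|Dv|^3)$ and $\e\Delta v\ge\frac\theta4|Dv|^2-C$, so $|Dv|\le C$. At a maximum of $v_{ee}$, with $|e|=1$, one then has $\theta|Dv_e|^2\le C(1+|Dv_e|)$, so $D^2v\le C\mathbb I_d$.

To approximate a solution $u$, take $\delta=1$ and $f=g+u^{(n)}$, where $u^{(n)}\to u$ are mollifications. The solutions converge to the unique solution of $v+H(x,Dv)=g+u$, which is $u$.

For the last statement, the maximum principle bounds $\lambda_n$, so the estimates apply with $\delta=0$. Let $\mu_n$ be the image of $m_n$ under $x\mapsto(x,-D_pH(x,Du_n))$. Along a subsequence $(\lambda_n,u_n,m_n,\mu_n)$ converges, and the first equation passes to the limit in the viscosity sense. Testing the second equation with smooth functions shows that $\lim\mu_n$ is closed. Testing it with $u_n$ gives $\int(L+g_n)\de\mu_n=0$. Hence $\lim\mu_n$ is a Mather measure and the limit solves \eqref{mfg}.
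\end{proof}

\section{Estimates for the linear equations of the optimal diffusion}
For $\e>0$ and a bounded Lipschitz field $b$, set
\[
\cG q=\e\Delta q-b\cdot Dq,\qquad \cH z=-\e\Delta z+|Dz|^2+b\cdot Dz.
\]
Then $\e\cG e^{-z/\e}=e^{-z/\e}\cH z$, the operator $\cH$ is convex, and $\cH0=0$. Given an approximation, the index $n$ refers to $\e=\e_n$ and $b=b_n:=D_pH(x,Du_n)$. Taylor's formula and \eqref{H} give, for every $C^2$ function $v$,
\begin{equation}\label{taylor}
\tfrac2\theta\,\cH_n\big(\tfrac\theta2(v-u_n)\big)\le-\e_n\Delta v+H(x,Dv)-g_n\le\tfrac2\Theta\,\cH_n\big(\tfrac\Theta2(v-u_n)\big).
\end{equation}

\subsection{Quasi-potentials}
Let $0<\sigma\le1$. We work on $\R^d$, or on $\T^d$ with $\e$ small. Let $q_y$ be the bounded continuous function that equals $1$ on $\overline B_\e(y)$ and solves $\e\cG q_y=\sigma q_y$ elsewhere. Set
\[
Q^\sigma_{\e,b}(x,y)=-\e\log q_y(x)\ge0.
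\]
Thus $q_y(x)=\E_x[e^{-\sigma\tau/\e}]$, where $\tau$ is the hitting time of the ball for the diffusion generated by $\cG$.

\begin{lem}\label{basic}
For a constant $C$ depending only on $d$ and $\|b\|_\infty$, one has $q_y(x)\le Cq_y(x')$ if $|x-x'|\le\e$, and
\begin{gather*}
C^{-1}\sigma|x-y|-C\e\le Q^\sigma_{\e,b}(x,y)\le C(|x-y|+\e),\\
Q^\sigma_{\e,b}(x,y)\le Q^\sigma_{\e,b}(x,w)+Q^\sigma_{\e,b}(w,y)+C\e.
\end{gather*}
\end{lem}

\begin{proof}
At scale $\e$ the equation is uniformly elliptic with bounded coefficients. A radial barrier gives $q_y\ge1/C$ on $B_{5\e}(y)$, and Harnack's inequality applies outside $B_{4\e}(y)$. This proves the first claim, and the upper bound follows by iteration.

Let $\psi$ be smooth and comparable to $|\cdot-y|+\e$, with $|D\psi|+\e|D^2\psi|\le C$. For small $c$ we have $\cH(c\sigma\psi)\le\sigma$, hence $q_y\le Ce^{-c\sigma\psi/\e}$. This is the lower bound. Finally, $q_y\ge C^{-1}q_y(w)q_w$ on $\overline B_\e(y)\cup\overline B_\e(w)$, and therefore everywhere by the maximum principle.
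\end{proof}

Given an approximation of $u$, write $Q_n^\sigma=Q^\sigma_{\e_n,b_n}$. By Lemma \ref{basic}, these functions are equi-Lipschitz up to an error $C\e_n$. Along a subsequence, $Q_n^\sigma\to Q^\sigma$ uniformly for every rational $\sigma\in(0,1]$; below, $\sigma$ is always of this kind. As $\sigma\downarrow0$, the functions $Q^\sigma$ decrease uniformly to a Lipschitz function $Q$. We call any such $Q$ a \emph{quasi-potential} of $u$. Both $Q^\sigma$ and $Q$ vanish on the diagonal and satisfy the triangle inequality.

\begin{prop}\label{metric}
Every quasi-potential $Q$ of $u$ has the following properties.
\begin{itemize}
\item[(i)] If $O$ is open, $x\in O$ and $y\notin\overline O$, then $Q(x,y)=\min_{w\in\partial O}(Q(x,w)+Q(w,y))$. The same holds for $Q^\sigma$.
\item[(ii)] Any $x,y$ are joined by a $Q^\sigma$-geodesic, that is, a Lipschitz curve on $[0,1]$ with $Q^\sigma(\gamma(s),\gamma(t))=(t-s)Q^\sigma(x,y)$ for $s\le t$.
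\item[(iii)] $\frac\theta2c_u\le Q\le\frac\Theta2c_u$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Cover $\partial O$ by at most $C\e_n^{-d}$ balls $B_{\e_n}(w_i)$ with $w_i\in\partial O$. Then $q_y\le C\sum_iq_y(w_i)q_{w_i}$ on these balls, hence in $O$ by the maximum principle. Taking logarithms and limits gives the inequality opposite to the triangle inequality.

(ii) For $x\ne y$, apply (i) to $O=\{Q^\sigma(x,\cdot)<\frac12Q^\sigma(x,y)\}$ to obtain a midpoint. Iteration defines $\gamma$ at dyadic times. It is Lipschitz by the lower bound in Lemma \ref{basic}, so it extends to $[0,1]$.

(iii) Let $\psi$ be a mollification of the subsolution $S(\cdot,y)$, so fine that $\frac\theta2(H(x,D\psi)-g)<\sigma$. By \eqref{taylor}, $z=\frac\theta2(\psi-u_n)$ satisfies $\cH_nz\le\sigma$ for large $n$. Hence $Q_n^\sigma(\cdot,y)\ge z-\max_{\overline B_{\e_n}(y)}z$, which gives the lower bound in the limit.

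By \eqref{taylor} again, $v_n=u_n+\frac2\Theta Q_n^\sigma(\cdot,y)$ satisfies $-\e_n\Delta v_n+H(x,Dv_n)\le g_n+2\sigma/\Theta$ outside the ball. So the Lipschitz function $v=u+\frac2\Theta Q(\cdot,y)$ is a subsolution of \eqref{HJ}. The inequality $c_v(x,y)\ge0$ is the upper bound.
\end{proof}

\subsection{Viscous shock profiles}
Fix an approximation of $u$ and a point $x_0$ at which $D^*u(x_0)=\{p_0,\dots,p_k\}$ is affinely independent. Put
\[
\Sigma=D^+u(x_0),\qquad h(p)=H(x_0,p)-g(x_0),\qquad v_j=-Dh(p_j).
\]
By strict convexity, the only zeros of $h$ in the simplex $\Sigma$ are its vertices, and
\begin{equation}\label{cone}
(p_i-p_j)\cdot v_j>0\qquad\text{for }i\ne j.
\end{equation}
A \emph{profile} is a smooth concave function $U$ on $\R^d$ with
\[
\Delta U=h(DU),\qquad DU\in\Sigma.
\]
Concavity and the equation bound $D^2U$. So profiles, up to constants, form a compact set in $C^1_{\rm loc}$.

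For the same reason, if $x_n\to x_0$, then $(u_n(x_n+\e_n\,\cdot)-u_n(x_n))/\e_n$ converges in $C^1_{\rm loc}$ along a subsequence. The limit is a profile: by uniform semiconcavity it is concave and its gradient lies in $\Sigma$.

Let $\pi_j(x)$ be the barycentric coordinates of $DU(x)$ in $\Sigma$, and set
\[
a_j(U)=\sup_x\,(U(x)-p_j\cdot x)\in(-\infty,+\infty],\qquad \zeta_j(x)=p_j\cdot x+a_j(U)-U(x)\ge0.
\]

\begin{lem}\label{profiles}
Every profile satisfies
\begin{equation}\label{weights}
e^{-\Theta\zeta_j/2}\le\pi_j\le e^{-\theta\zeta_j/2}.
\end{equation}
The map $U\mapsto a(U)\in(-\infty,+\infty]^{k+1}$ is injective and continuous. Each $a\in\R^{k+1}$ comes from a profile $U_a$, and $DU_a=DU_0(\cdot+Ta)$ for a linear map $T$. If $U$ is a profile and $a^l\in\R^{k+1}$ tends to $a(U)$, then $DU_{a^l}(0)\to DU(0)$.
\end{lem}

\begin{proof}
Let $\mathrm dX_t=-Dh(DU(X_t))\de t+\sqrt2\de W_t$ with $X_0=x$. Differentiating the equation shows that $P_t=DU(X_t)$ is a bounded martingale. So it converges, and $\int_0^\infty|D^2U(X_t)|^2\de t<\infty$ a.s. Since $h(P_t)=\Delta U(X_t)$, the limit is a vertex. The event $E_j=\{P_\infty=p_j\}$ has probability $\pi_j(x)$, because $\E P_\infty=DU(x)$.

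On $E_j$ we have $X_t/t\to v_j$. By \eqref{cone}, for every $y$ we eventually have $(p-p_j)\cdot(X_t-y)\ge0$ for all $p\in\Sigma$. With $\varphi_j(x)=p_j\cdot x-U(x)$, this gives $\varphi_j(X_t)\le\varphi_j(y)$. Hence $\varphi_j(X_t)\to-a_j(U)$ on $E_j$.

The function $p_j\cdot x$ solves the same equation as $U$. As in \eqref{taylor}, $e^{-\theta\varphi_j(X_t)/2}$ is therefore a supermartingale and $e^{-\Theta\varphi_j(X_t)/2}$ is a submartingale. Fatou's lemma applied to the first gives the upper bound in \eqref{weights}. In particular $a_j(U)<\infty$ if $E_j$ has positive probability. Then $\varphi_i(X_t)\to+\infty$ on $E_j$ for $i\ne j$, by \eqref{cone}. Consequently, when $a_j(U)<\infty$, the bounded submartingale $e^{-\Theta\zeta_j(X_t)/2}$ tends to the indicator of $E_j$. This gives the lower bound, which is trivial when $a_j(U)=\infty$.

Some $\pi_j(x)$ is at least $1/(k+1)$, so
\begin{equation}\label{bounded}
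0\le\min_j\zeta_j\le\tfrac2\theta\log(k+1).
\end{equation}
Suppose $a(U')=a(U)$. Then $U'-U\le\min_j\zeta_j$, and $(U'-U)(X_t)$ is a submartingale by convexity of $h$. Thus $(U'-U)(x)\le\E\min_j\zeta_j(X_t)\to0$. By symmetry $U'=U$.

Each $a_j$ is lower semicontinuous. Let $U^l\to U$ with $a_j(U)<\infty$, and choose $x$ with $\zeta_j(x)\le\kappa$. By \eqref{weights} for $U$ and for $U^l$, we get $\limsup_l a_j(U^l)\le a_j(U)+\Theta\kappa/\theta$. As $\kappa>0$ is arbitrary, $a_j$ is continuous.

The barycenter $\bar p$ of $\Sigma$ belongs to $D^+u(x_0)$, so $Du_n(x_n)\to\bar p$ for some $x_n\to x_0$. Blowing up at $x_n$ gives a profile with all $\pi_j(0)>0$, hence with $a(U)\in\R^{k+1}$. Now
\[
a_j(U(\cdot+y)+c)=a_j(U)+p_j\cdot y+c.
\]
By affine independence, every $a\in\R^{k+1}$ is obtained in this way, and we may take any linear $T$ with $(p_j-p_0)\cdot Ta=a_j-a_0$.

Finally, let $a^l\to a(U)$. Then $U_{a^l}(0)$ is bounded by \eqref{bounded}. By continuity and injectivity of $a$, every limit point of $U_{a^l}$ equals $U$.
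\end{proof}

\subsection{Locality of the quasi-potential}
We now show that the cost of a short displacement along a shock does not depend on the approximation.

\begin{lem}\label{tangent}
Let $x_0$ be as above, and let $e$ be a vector with $p_0\cdot e=\dots=p_k\cdot e$. Then
\[
\lim_{r\downarrow0}r^{-1}Q^\sigma(x_0,x_0+re)
\]
exists and depends only on $h$, $\Sigma$, $\sigma$ and $e$.
\end{lem}

\begin{proof}
We may take $|e|=1$. Let $B=Dh(DU_0)$ and $\bar Q=Q^\sigma_{1,B}$ on $\R^d$. The field $B$ is invariant under translations along $e$. By Lemma \ref{basic}, $R\mapsto\bar Q(0,Re)+C$ is subadditive, so $\bar Q(0,Re)/R$ has a limit $\ell$ as $R\to\infty$. We show that $\ell$ is the limit in the statement.

Let $r_n\downarrow0$. Replacing the approximation by a sufficiently fast subsequence, we may assume that $\e_n$, $\|u_n-u\|_\infty$ and $\|Q_n^\sigma-Q^\sigma\|_\infty$ are $o(r_n)$. Put $R_n=r_n/\e_n$ and
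\begin{gather*}
W_n(y)=\frac{u_n(x_0+\e_ny)-u_n(x_0)}{\e_n}-C_0\e_n|y|^2,\\
B_n(y)=b_n(x_0+\e_ny),\qquad Z_n(y)=\e_n^{-1}Q_n^\sigma(x_0+\e_ny,x_0+r_ne).
\end{gather*}
We must prove that $Z_n(0)/R_n\to\ell$. The functions $W_n$ are concave, and $W_n(R_ny)/R_n\to\min_jp_j\cdot y$ locally uniformly. Let $M>1$ be a constant, chosen in Step 2. On $\{|y|\le2MR_n\}$ we have $B_n-Dh(DW_n)\to0$ uniformly.

\step1{Straightening of the layers}
For small $\eta>0$, define the $\eta$-Lipschitz functions
\[
\alpha^n_j(x)=\sup_y\big(W_n(y)-p_j\cdot y-\eta|x-y|\big).
\]
We claim that
\begin{equation}\label{omega}
\omega(\eta):=\limsup_n\sup_{|y|\le2MR_n}\big|DW_n(y)-DU_0(y+T\alpha^n(y))\big|\longrightarrow0\qquad\text{as }\eta\to0.
\end{equation}
We use an elementary fact. If concave functions converge locally uniformly, and the limit either tends to $-\infty$ at infinity or is unbounded above, then their suprema converge to the supremum of the limit.

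Choose a subsequence and points $y_n$ that realize $\omega(\eta)$, and such that $W_n(y_n+\cdot)-W_n(y_n)$ converges to a profile $U^\eta$. Put
\[
a_j^{\eta,n}=\alpha_j^n(y_n)+p_j\cdot y_n-W_n(y_n).
\]
By Lemma \ref{profiles}, $DU_0(y_n+T\alpha^n(y_n))=DU_{a^{\eta,n}}(0)$. Hence
\[
\omega(\eta)=\lim_n|DU^\eta(0)-DU_{a^{\eta,n}}(0)|.
\]
Moreover,
\[
a^{\eta,n}_j\longrightarrow a_j^\eta:=\sup_y\big(U^\eta(y)-p_j\cdot y-\eta|y|\big).
\]
Indeed, if $a_j(U^\eta)<\infty$, the function in brackets tends to $-\infty$. Otherwise $\pi_j\equiv0$ by \eqref{weights}. Then, by \eqref{cone}, that function tends to $+\infty$ along $v_j$, once $\eta$ is small in terms of $h$ and $\Sigma$.

Now let $\eta\to0$ along a sequence such that $U^\eta\to U$. Then $\liminf a_j^\eta\ge a_j(U)$, and $a_j^\eta\le a_j(U^\eta)\to a_j(U)$. Thus $a^\eta\to a(U)$. A diagonal choice of $n=n(\eta)$ and the last statement of Lemma \ref{profiles} prove \eqref{omega}.

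The same elementary fact, applied to $W_n(R_n\cdot)/R_n$, gives $\alpha^n(0)=o(R_n)$. Mollify $\alpha^n$ at unit scale into $\tilde\alpha^n$, and set $\Psi_n(y)=y+T\tilde\alpha^n(y)$. Then $\Psi_n(0)=o(R_n)$ and, for large $n$,
\begin{equation}\label{straight}
\begin{gathered}
|D\Psi_n-\mathbb I_d|+|D^2\Psi_n|\le C\eta,\\
|B_n-B\circ\Psi_n|\le C(\eta+\omega(\eta))\quad\text{on }\{|y|\le2MR_n\}.
\end{gathered}
\end{equation}

\step2{Comparison}
Let $z_n(y)=\bar Q(\Psi_n(y),\Psi_n(R_ne))$. By the Harnack and Schauder estimates, $\bar Q(\cdot,y')$ has uniformly bounded first and second derivatives at distance at least $2$ from $y'$. So \eqref{straight} gives
\[
\big|-\Delta z_n+|Dz_n|^2+B_n\cdot Dz_n-\sigma\big|\le\kappa\sigma/2\qquad\text{in }\{4<|y-R_ne|<MR_n\},
\]
where $\kappa=C(\eta+\omega(\eta))/\sigma\le1/2$ for small $\eta$.

The function $e^{-Z_n}$ solves $-\Delta q+B_n\cdot Dq+\sigma q=0$ in this annulus. By convexity of $\cH$, the function $e^{-(1-\kappa)z_n}$ is a supersolution and $e^{-(1+\kappa)z_n}$ is a subsolution. By Lemma \ref{basic}, $z_n$ and $Z_n$ lie in $[0,C]$ on the inner sphere and exceed $c\sigma MR_n-C$ on the outer one. Therefore
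\[
e^{-Z_n}\le Ce^{-(1-\kappa)z_n}+Ce^{-c\sigma MR_n},\qquad e^{-(1+\kappa)z_n}\le Ce^{-Z_n}+Ce^{-c\sigma MR_n}.
\]
We have $z_n(0),Z_n(0)\le C_1R_n$, with $c$ and $C_1$ independent of $M$ and $\eta$. Choose $M$ with $c\sigma M>2C_1$. The last terms are then negligible at $y=0$, and $|Z_n(0)-z_n(0)|\le C_1\kappa R_n+C$.

Finally, $|z_n(0)-\bar Q(0,R_ne)|\le C\eta R_n+o(R_n)$ by Lemma \ref{basic}. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{prop}\label{local}
Assume (A2). Let $Q,Q'$ be quasi-potentials of solutions $u,u'$, and let $\Omega$ be the open set where $u-u'$ is locally constant. If a $Q^\sigma$-geodesic $\gamma$ from $x$ to $y$ satisfies $\gamma([0,1))\subset\Omega$, then $Q'^\sigma(x,y)\le Q^\sigma(x,y)$. In particular, each solution has exactly one quasi-potential.
\end{prop}

\begin{proof}
For a.e.\ $t$, both $\gamma$ and $u\circ\gamma$ are differentiable at $t$. By (A2) and the area formula, we may also assume that $e=\dot\gamma(t)$ vanishes or that $D^*u(\gamma(t))$ is affinely independent. The one-sided derivatives of $u\circ\gamma$ are the minimum and the maximum of $p\cdot e$ over $D^*u(\gamma(t))$, so these two numbers agree. Since $D^*u=D^*u'$ in $\Omega$, Lemma \ref{tangent} yields
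\[
\lim_{r\downarrow0}\frac{Q'^\sigma(\gamma(t),\gamma(t+r))}r=\lim_{r\downarrow0}\frac{Q^\sigma(\gamma(t),\gamma(t+r))}r=Q^\sigma(x,y).
\]
By the triangle inequality, the Lipschitz function $t\mapsto Q'^\sigma(x,\gamma(t))$ has derivative at most $Q^\sigma(x,y)$ a.e. Integration gives the first claim. For the second, take $u'=u$ and exchange $Q$ and $Q'$.
\end{proof}

\subsection{Application to MFGs}
The Fokker--Planck equation enters through the next statement.

\begin{prop}\label{balance}
Assume (A1). Let $(\lambda_n,u_n,m_n)$ be as in Lemma \ref{compact}, with $u_n\to u$, and let $Q$ be a quasi-potential obtained from this approximation. Then $Q(K,K')=Q(K',K)$ for every cut.
\end{prop}

\begin{proof}
Fix a small $\eta>0$, and $\sigma_0$ with $Q^{\sigma_0}\le Q+\eta$. Take smooth $\chi,\chi':\T^d\to[0,\sigma_0]$ supported in the disjoint $\eta$-neighbourhoods of $K,K'$, and equal to $\sigma_0$ on open neighbourhoods $O,O'$ of $K,K'$. Let $q$ solve
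\[
-\e_n\cG_nq+(\chi+\chi')q=\chi\qquad\text{on }\T^d.
\]
Then $0<q<1$, and $q'=1-q$ solves the same equation with right-hand side $\chi'$. Integration against $m_n$ gives the equality of the two fluxes:
\begin{equation}\label{flux}
\int\chi'q\de m_n=\int\chi q'\de m_n.
\end{equation}
We claim that, for large $n$ and with $C$ independent of $\eta$,
\begin{equation}\label{comm}
|\e_n\log q+Q(\cdot,K)|\le C\eta.
\end{equation}

Let $y\in K$. Comparison with a small multiple of $4-|\cdot-y|^2/\e_n^2$ gives $q\ge c$ on $\overline B_{\e_n}(y)$, with $c>0$ independent of $n$ and $y$. Since $-\e_n\cG_nq+\sigma_0q\ge0$, it follows that $q\ge c\exp(-Q_n^{\sigma_0}(\cdot,y)/\e_n)$. This is one half of \eqref{comm}.

For the other half, mollify the strict subsolution in (K2). This gives a smooth $\phi$ with $H(x,D\phi)<g$ outside $O\cup O'$ and $\frac\theta2(H(x,D\phi)-g)<\sigma_0$ everywhere. Let $\psi_n$ be $\frac\theta2(\phi-u_n)$ minus its maximum, so that $-C\le\psi_n\le0$. By \eqref{taylor}, there is $\sigma>0$ such that $\eta\cH_n\psi_n\le\chi+\chi'-\sigma$ for large $n$. By convexity,
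\[
z_y=(1-\eta)Q_n^\sigma(\cdot,y)+\eta\psi_n
\]
satisfies $\cH_nz_y\le\chi+\chi'$ outside $\overline B_{\e_n}(y)$, and $z_y\le0$ on that ball. Cover $\supp\chi$ by at most $C\e_n^{-d}$ such balls, with centres $y_i\in\supp\chi$. The maximum principle outside their union gives $q\le\sum_ie^{-z_{y_i}/\e_n}$. As $Q^\sigma\ge Q$, this completes the proof of \eqref{comm}.

By Proposition \ref{metric}(iii) and (K1), $Q(\cdot,K)$ is constant on each class. By (A1), every neighbourhood of a class has $m_n$-measure bounded from below for large $n$. Hence \eqref{comm} gives
\[
-\e_n\log\int\chi'q\de m_n=Q(K',K)+O(\eta)
\]
for large $n$. In the same way, the right-hand side of \eqref{flux} has exponent $Q(K,K')+O(\eta)$. Let $\eta\to0$.
\end{proof}

\section{Selection for MFGs in the vanishing viscosity limit}
We can now state the selection principle.

\begin{thm}\label{main}
Assume \eqref{H}, \eqref{F}, (A1), and either (A2) or $\theta=\Theta$. Then every solution $u$ of \eqref{HJ} has a unique quasi-potential $Q_u$. Exactly one solution $u_*$ with zero mean satisfies
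\begin{equation}\label{bal}
Q_{u_*}(K,K')=Q_{u_*}(K',K)\qquad\text{for every cut }(K,K').
\end{equation}
As $\e\to0$, the solutions of \eqref{visc} satisfy $\lambda_\e\to\lambda$, $m_\e\to m$ weakly-$*$, and
\[
u_\e\to u_*\ \text{ uniformly},\qquad Du_\e\to Du_*\ \text{ in }L^p(\T^d)\text{ for all }p<\infty.
\]
The same limits hold if $V$ is replaced in \eqref{visc} by potentials that tend to $V$ in $C^2$.
\end{thm}

\begin{rem}
\leavevmode
\begin{itemize}
\item Condition (A2) holds if $d\le2$. By strict convexity, no three points of $D^*u(x)$ are collinear. In the plane, $D^+u(x)$ has nonempty interior for at most countably many $x$.
\item The limit $u_*$ depends only on $H$ and $g$. Given $g$, it depends neither on the coupling nor on the masses of the classes.
\item By Proposition \ref{metric}(iii), $\theta c_{u_*}(K,K')\le\Theta c_{u_*}(K',K)$ for every cut. So, if there are at least two classes, $u_*$ is never of the form $S(\cdot,a)+\text{const}$, in contrast with \cite{AIPS,IS}.
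\item The case $\theta=\Theta$ is that of $H=\frac\theta2|p|^2+b(x)\cdot p+H(x,0)$. Then $Q_u=\frac\theta2c_u$, and \eqref{bal} is, up to sign, the max-balancing condition of Schneider and Schneider \cite{SS}. For two classes, represented by $a_1$ and $a_2$, it reads $u_*(a_1)-u_*(a_2)=\frac12(S(a_1,a_2)-S(a_2,a_1))$.
\end{itemize}
\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
Uniqueness of $Q_u$ follows from Proposition \ref{local}, or from Proposition \ref{metric}(iii) if $\theta=\Theta$. By Lemma \ref{compact} and Proposition \ref{balance}, the viscous value functions are precompact and all their limit points satisfy \eqref{bal}. Uniform semiconcavity turns uniform convergence into bounded a.e.\ convergence of the gradients. So it remains to prove that two solutions $u,u'$ satisfying \eqref{bal} differ by a constant.

Suppose that $w=u-u'$ is not constant, and write $Q=Q_u$, $Q'=Q_{u'}$. We have
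\begin{equation}\label{diff}
c_u(x,y)=c_{u'}(x,y)+w(y)-w(x).
\end{equation}
In particular $w$ is constant on each class, and $w(\cA)$ is finite.

\step1{The case $\theta=\Theta$}
By (K3), a solution is determined by its values on $\cA$, so $w$ is not constant on $\cA$. Let $K^+$ be the set where $w|_\cA$ is maximal, and $K^-=\cA\setminus K^+$. Then \eqref{diff} gives
\[
c_u(K^-,K^+)>c_{u'}(K^-,K^+)=c_{u'}(K^+,K^-)>c_u(K^+,K^-).
\]
This contradicts \eqref{bal} for $u$. From now on we assume (A2).

\step2{The cheapest point at which the drifts separate}
Let $\Omega$ be the set where $w$ is locally constant. Its complement $\Omega^c$ is compact and nonempty. Let $(x_\sigma,y_\sigma)$ minimize $Q^\sigma$ on $\cA\times\Omega^c$. If $x_\sigma\ne y_\sigma$, minimality forces a geodesic between them to stay in $\Omega$ until its endpoint. In all cases, therefore, $w(x_\sigma)=w(y_\sigma)$, and Proposition \ref{local} gives $Q'^\sigma(x_\sigma,y_\sigma)\le Q^\sigma(x_\sigma,y_\sigma)$.

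The same argument applies with $Q$ and $Q'$ exchanged, so the two minima agree. Letting $\sigma\to0$, we find $\bar x\in\cA$ and $\bar y\in\Omega^c$ such that $w(\bar x)=w(\bar y)=:c$ and
\[
Q(\bar x,\bar y)=Q'(\bar x,\bar y)=Q(\cA,\Omega^c)=Q'(\cA,\Omega^c)=:E.
\]

\step3{An unbalanced cut}
Since $\bar y\notin\Omega$, there are $y_l\to\bar y$ with $w(y_l)\ne c$. The conclusion of Step 2 is symmetric in $u$ and $u'$, so we may assume $w(y_l)>c$. Set
\[
K^-=\cA\cap\{w\le c\},\qquad K^+=\cA\cap\{w>c\}.
\]
By (K3) there are $a_l\in\cA$ with $c_{u'}(y_l,a_l)=0$. By \eqref{diff}, $w(a_l)\ge w(y_l)$, so $a_l\in K^+$. Thus $(K^-,K^+)$ is a cut. Proposition \ref{metric}(iii) gives $Q'(y_l,K^+)=0$, hence $Q'(\bar y,K^+)=0$ and
\[
Q'(K^-,K^+)\le Q'(\bar x,\bar y)=E.
\]

Now choose $c_1$ with $c<c_1<\min_{K^+}w$, and let $O=\{w>c_1\}$. Then $\partial O\subset\Omega^c\cap\{w=c_1\}$. By \eqref{diff}, $c_{u'}\ge c_1-c$ on $\partial O\times K^-$. Parts (i) and (iii) of Proposition \ref{metric} give
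\[
Q'(K^+,K^-)\ge Q'(K^+,\partial O)+Q'(\partial O,K^-)\ge E+\tfrac\theta2(c_1-c)>E.
\]
This contradicts \eqref{bal} for $u'$.
\end{proof}

\subsection{Generic potentials}
The next result makes no assumption on the limit problem.

\begin{thm}\label{generic}
Assume \eqref{H} and \eqref{F}, in any dimension $d\ge1$.
\begin{itemize}
\item[(a)] Conditions (A1) and (A2) hold for a dense set of $V\in C^2(\T^d)$.
\item[(b)] For $V$ in a dense $G_\delta$ subset of $C^2(\T^d)$, the whole family $(\lambda_\e,u_\e,m_\e)$ converges to a solution of \eqref{mfg}, in the topologies of Theorem \ref{main}.
\item[(c)] For every $N\ge2$ there is a nonempty open set of $V\in C^2(\T^d)$ for which there are at least $N$ static classes. For such $V$, \eqref{mfg} has a continuum of value functions with zero mean.
\end{itemize}
\end{thm}

The main point is the density of (A2). The function $\varpi$ below is a device of Ma\~n\'e \cite{Mane}. The idea of steering characteristics by a potential is borrowed from the control approach of \cite{FR}.

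\begin{lem}\label{transv}
Let $g_0\in C^2(\T^d)$ be such that $H(x,Du)=g_0$ is solvable. Let $m'$ be a convex combination, with positive weights, of the projections of $N$ ergodic Mather measures. Let $\varpi\ge0$ be smooth, with zero set $\supp m'$. For $\rho$ in $\mathcal Y=\{\rho\in C^2(\T^d):\rho>0\}$, put $g_\rho=g_0+\varpi\rho$.

Then $H(x,Du)=g_\rho$ is solvable and has $m'$ as a projected Mather measure. It has at most $N$ static classes, all charged by $m'$. For a residual set of $\rho\in\mathcal Y$, each solution $u$ has at most $N-1$ points where $D^*u$ is affinely dependent.
\end{lem}

\begin{proof}
We have $g_\rho\ge g_0$, with equality exactly on $\supp m'$. By (K4), the equation is solvable and the $N$ ergodic measures are still minimizing. By (K2), its Aubry set is $\cA=\supp m'$. Fix points $a_1,\dots,a_N$, one in each projected support. For every $\rho$, each class contains one of these supports. This proves the first assertions.

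The potential $S_\rho$ is concave and nondecreasing in $\rho\ge0$. Hence $\rho\ge(1-\kappa)\rho'$, with $0<\kappa<1$, implies $S_\rho\ge(1-\kappa)S_{\rho'}+\kappa S_0$. So $S_\rho$ depends continuously on $\rho\in\mathcal Y$ in the uniform norm.

\step1{Reduction to a local statement}
A \emph{circuit} is a minimal affinely dependent set. A \emph{defect} is a triple $(\rho,u,\xi)$ of the following kind: $u$ solves $H(x,Du)=g_\rho$ with $u(a_1)=0$, and $\xi$ is a list of $N$ distinct points $x^l$, each with a circuit $\{p^l_0,\dots,p^l_{k_l}\}\subset D^*u(x^l)$. Here $3\le k_l\le d+1$, and we may fix the numbers $k_l$. We must show that the defects project onto a meagre subset of $\mathcal Y$.

The defects form a separable metric space. A small closed neighbourhood of a defect has closed projection, because solutions are compact and $D^*u$ is upper semicontinuous, by (K3). So it suffices to show that each defect $(\rho_0,u_0,\xi_0)$ has a neighbourhood $\mathcal N$ whose projection has empty interior.

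\step2{Location of the perturbation}
Label the $M=\sum_l(k_l+1)$ momenta of $\xi_0$ by $\nu$, and let $\gamma_\nu$ be the corresponding calibrated curves. By strict convexity, the curves leaving one point have nonzero initial velocities with distinct directions. Also $x^l\notin\cA$. So for small $t_0$ the arcs $\gamma_\nu([0,t_0])$ are embedded, avoid $\cA$, and meet only at their initial points. Put $y_\nu=\gamma_\nu(t_0)$. We claim that
\begin{equation}\label{noreturn}
c_{u_0}(y_\mu,\gamma_\nu(t_0/2))>0\qquad\text{for all }\mu,\nu.
\end{equation}
Otherwise, by Tonelli's compactness theorem, almost minimizing curves between these two points converge to a calibrated curve ending at $\gamma_\nu(t_0/2)$. This curve either starts at $y_\mu$ or has infinite duration. Followed by $\gamma_\nu$ it is still calibrated, so it solves \eqref{char} and coincides with $\gamma_\nu$ backwards in time. It cannot extend past $\gamma_\nu(0)$, where $u_0$ is not differentiable. Hence $y_\mu\in\gamma_\nu([0,t_0/2])$, which is false.

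Choose small balls $O_\nu$ centred at $\gamma_\nu(t_0/2)$. We require that $\overline O_\nu$ avoids $\cA$, the other arcs and the endpoints of its own arc, and that $c_{u_0}(y_\mu,\cdot)>0$ on $\overline O_\nu$ for all $\mu$. Let $\Gamma_\nu$ be a piece of hyperplane through $y_\nu$, transversal to $\gamma_\nu$.

\step3{Steering the characteristics}
Fix $\nu$ and solve \eqref{char} backwards from $(y_\nu,Du_0(y_\nu),u_0(y_\nu))$. We claim that variations of the duration, together with variations $\phi\in C_c^\infty(O_\nu)$ of $g=g_{\rho_0}$, move the endpoint in all directions tangent to the $2d$-dimensional manifold $\{(x,p,z):H=g\}$.

Take a covector that annihilates all these variations. Transport it by the adjoint of the linearized system, and call its $(x,p,z)$-components $(\alpha,\beta,\kappa)$. Then $\kappa$ is constant,
\begin{equation}\label{adj}
\dot\beta=D^2_{pp}H\,(\alpha+\kappa p)+\kappa D_pH-D^2_{px}H\,\beta,
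\end{equation}
and $\int\beta\cdot D\phi(\gamma_\nu)\de t=0$ for all $\phi\in C_c^1(O_\nu)$. Functions $\phi$ that vanish on the arc show that $\beta$ is tangent to it. General $\phi$ then show that $\beta$ is a constant multiple of $\dot\gamma_\nu=-D_pH$ near $t_0/2$.

The differential of $H-g$ is another annihilating adjoint solution. Subtracting a multiple of it, we may assume $\beta=0$ near $t_0/2$. The covector annihilates the direction of the flow at all times, so \eqref{adj} gives there
\[
0=-(\alpha+\kappa p)\cdot D_pH=\kappa\,(D^2_{pp}H)^{-1}D_pH\cdot D_pH.
\]
Thus $\kappa=0$, and then $\alpha=0$. This proves the claim.

Nonnegative functions span $C_c^\infty(O_\nu)$, and $\varpi>0$ on $O_\nu$. So we can choose smooth $\phi_1,\dots,\phi_P\ge0$, each supported in one $O_\nu$, such that the variations $\varpi\phi_i$ suffice for every $\nu$. This rank condition persists for all defects in a small neighbourhood $\mathcal N$.

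\step4{Counting dimensions}
Call a set \emph{$n$-dimensional} if it is covered by countably many Lipschitz images of subsets of $\R^n$. Fix $\rho\in\mathcal Y$, and put $\bar\rho=\rho+\sum_i\phi_i$ and $\mathcal E=\{(x,p,z):H=g_\rho\}$. Suppose that $s\in[0,1]^P$ and that $(\rho+\sum_is_i\phi_i,u,\xi)$ is a defect in $\mathcal N$.

If $\mathcal N$ is small, the calibrated curves of this defect cross $\Gamma_\nu$ at times $t_\nu$ near $t_0$ and at points $\tilde y_\nu$ near $y_\nu$. By Step 2 and the continuity of $S_\rho$, they enter no $O_\mu$ afterwards. From then on their action for $g_{\bar\rho}$ equals their actual action, and they accumulate on $\cA$. Since $u$ is a subsolution for $g_{\bar\rho}$, it follows that one of the functions
\[
S_{\bar\rho}(\cdot,a_i)+u(a_i),\qquad i=1,\dots,N,
\]
touches $u$ from above at $\tilde y_\nu$. As $u$ is differentiable there, $Du(\tilde y_\nu)$ is a supergradient of that function.

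The functions $S_{\bar\rho}(\cdot,a_i)$ are semiconcave and independent of $s$. The superdifferential of their restriction to $\Gamma_\nu$ has a $(d-1)$-dimensional graph, since $(y,p)\mapsto Cy-p$ is bi-Lipschitz on it for large $C$. The normal component of $Du(\tilde y_\nu)$ is determined locally, in a $C^1$ way, by $H=g_\rho$. There are $N-1$ free constants $u(a_i)$. So the list of jets
\[
J=\big(\tilde y_\nu,Du(\tilde y_\nu),u(\tilde y_\nu)\big)_\nu\in\mathcal E^M
\]
lies in an $(M(d-1)+N-1)$-dimensional set that does not depend on $s$.

Flowing $J$ backwards for the times $t=(t_\nu)$ gives the list $J'=\Phi(J,t,s)\in\mathcal E^M$ of the jets $(x^l,p_j^l,u(x^l))$. For each $l$, with $k=k_l$, these are described by:
\begin{itemize}
\item the point and the value, which give $d+1$ parameters;
\item $k$ affinely independent momenta on the level set of $H(x^l,\cdot)$, which give $k(d-1)$ parameters;
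\item one more momentum in the intersection of that level set with their affine hull. The intersection is transversal by strict convexity, so this gives $k-2$ parameters.
\end{itemize}
The total is $(k+1)d-1$. Hence $J'$ lies in an $(Md-N)$-dimensional set that does not depend on $s$.

By Step 3, the $C^1$ map $\Phi$ is a submersion in $(t,s)$. Locally, $2dM$ of these $M+P$ variables are therefore $C^1$ functions of $J$, $J'$ and the remaining ones. So $s$ lies in a set of dimension
\[
\big(M(d-1)+N-1\big)+(Md-N)+(M+P-2dM)=P-1.
\]
Thus there are arbitrarily small $s$ for which $\rho+\sum_is_i\phi_i$ is not in the projection of $\mathcal N$. That projection has empty interior.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
\leavevmode

\step1{Proof of (a)}
Given $V$, let $g_0=V+F[m]-\lambda$. By (K4), there are measures $m'$ as in Lemma \ref{transv} arbitrarily close to $m$. Take a small $\rho$ in the residual set given by the lemma, and put
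\[
V'=V+\varpi\rho+F[m]-F[m'].
\]
Then $V'$ is close to $V$ in $C^2$, and $V'+F[m']-\lambda=g_\rho$. So $(\lambda,m')$ is the unique equilibrium pair for $V'$, and (A1) and (A2) hold.

\step2{Proof of (b)}
Write $u_{\e,V}$ for the value function in \eqref{visc}. Let $\mathcal U_k$ be the set of $V$ such that, for some $\delta>0$, the family
\[
\{u_{\e,V'}:\ \e<\delta,\ \|V'-V\|_{C^2}<\delta\}
\]
has diameter less than $1/k$ in $C(\T^d)$. This set is open. By the last statement of Theorem \ref{main}, it contains every $V$ satisfying (A1) and (A2), so it is dense. For $V\in\bigcap_k\mathcal U_k$, the family $u_{\e,V}$ is Cauchy as $\e\to0$. Baire's theorem and Lemma \ref{compact} conclude the proof.

\step3{Proof of (c)}
Choose distinct points $a_1,\dots,a_N$, a smooth $\phi$ with $D_pH(a_i,D\phi(a_i))=0$, and a smooth $\varpi\ge0$ that vanishes exactly at these points. Put
\[
g=H(x,D\phi)+\varpi,\qquad m=\frac1N\sum_i\delta_{a_i},\qquad V=g-F[m].
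\]
Then $\phi$ is a subsolution, and the closed measure $m\otimes\delta_0$ has zero action. So $(0,m)$ is the equilibrium pair for $V$. Let primes denote the objects associated with a potential $V'$. By Lemma \ref{compact} and a diagonal argument, $m'\to m$ and $g'\to g$ as $V'\to V$.

Add $\int D\phi\cdot\dot\gamma\de t$ to the action. The new integrand satisfies
\[
L(x,v)+g'+D\phi\cdot v\ge\tfrac1{2\Theta}|v+D_pH(x,D\phi)|^2+\varpi+g'-g.
\]
Fix a small $r>0$. For $V'$ close to $V$, each ball $B_r(a_i)$ meets $\supp m'\subset\cA'$, and $\varpi+g'-g\ge\varpi/2$ outside these balls.

A curve that joins two different balls and stays outside all of them has modified action at least some $c>0$, independent of $r$. A curve with both ends in the same closed ball has modified action at least $-Cr$, by (K1). Split a curve between two different balls at its last exit from the current ball and at its next entrance into another, and repeat. This yields at most $N$ pieces of the second kind. The remaining pieces are of the first kind, and there is at least one. Hence
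\[
S'(x,y)+\phi(y)-\phi(x)\ge c-CNr>0\qquad\text{for }x\in B_r(a_i),\ y\in B_r(a_j),\ i\ne j,
\]
if $r$ was chosen small enough. Adding the same inequality with $x$ and $y$ exchanged shows that points of $\cA'$ in different balls belong to different classes.

For two such points $a,a'$ and $-S'(a,a')<t<S'(a',a)$, the functions $\min\{S'(\cdot,a),S'(\cdot,a')+t\}$ are solutions. They take the values $0$ at $a$ and $t$ at $a'$, so no two of them differ by a constant.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AIPS} N. Anantharaman, R. Iturriaga, P. Padilla, H. S\'anchez-Morgado, \emph{Physical solutions of the Hamilton--Jacobi equation}, Discrete Contin. Dyn. Syst. Ser. B 5 (2005), 513--528.

\bibitem{AT} S. N. Armstrong, H. V. Tran, \emph{Stochastic homogenization of viscous Hamilton--Jacobi equations and applications}, Anal. PDE 7 (2014), 1969--2007.

\bibitem{BDE} M. Bou\'e, P. Dupuis, R. S. Ellis, \emph{Large deviations for small noise diffusions with discontinuous statistics}, Probab. Theory Related Fields 116 (2000), 125--149.

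\bibitem{CS} P. Cannarsa, C. Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.

\bibitem{Car} P. Cardaliaguet, \emph{Long time average of first order mean field games and weak KAM theory}, Dyn. Games Appl. 3 (2013), 473--488.

\bibitem{CP} P. Cardaliaguet, A. Porretta, \emph{Long time behavior of the master equation in mean field game theory}, Anal. PDE 12 (2019), 1397--1453.

\bibitem{CG} G. Ciampa, A. Goffi, \emph{On the rate of the vanishing viscosity approximation for Mean Field Games with nonlocal coupling}, arXiv:2607.07526.

\bibitem{Fathi} A. Fathi, \emph{Weak KAM Theorem in Lagrangian Dynamics}, lecture notes, 2008.

\bibitem{FS} A. Fathi, A. Siconolfi, \emph{Existence of $C^1$ critical subsolutions of the Hamilton--Jacobi equation}, Invent. Math. 155 (2004), 363--388.

\bibitem{FR} A. Figalli, L. Rifford, \emph{Closing Aubry sets I}, Comm. Pure Appl. Math. 68 (2015), 210--285.

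\bibitem{FW} M. I. Freidlin, A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.

\bibitem{GMT} D. A. Gomes, H. Mitake, K. Terai, \emph{The selection problem for some first-order stationary mean-field games}, arXiv:1908.06485.

\bibitem{IMWX} R. Iturriaga, C. Mendico, K. Wang, Y. Xu, \emph{Discretization and vanishing discount problems for first-order mean field games}, arXiv:2509.14541.

\bibitem{IS} R. Iturriaga, H. S\'anchez Morgado, \emph{On the vanishing viscosity for mechanical Hamilton--Jacobi equation}, arXiv:2612.48298.

\bibitem{JKM} H. R. Jauslin, H. O. Kreiss, J. Moser, \emph{On the forced Burgers equation with periodic boundary conditions}, Proc. Sympos. Pure Math. 65 (1999), 133--153.

\bibitem{LL} J.-M. Lasry, P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007), 229--260.

\bibitem{Mane} R. Ma\~n\'e, \emph{Generic properties and problems of minimizing measures of Lagrangian systems}, Nonlinearity 9 (1996), 273--310.

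\bibitem{MNT} H. Mitake, P. Ni, H. V. Tran, \emph{Vanishing discount and viscosity selection problems for mechanical Hamilton--Jacobi equations}, arXiv:2609.24009.

\bibitem{SS} H. Schneider, M. H. Schneider, \emph{Max-balancing weighted directed graphs and matrix scaling}, Math. Oper. Res. 16 (1991), 208--222.

\bibitem{TZ} W. Tang, Y. P. Zhang, \emph{The convergence rate of vanishing viscosity approximations for mean field games}, arXiv:2303.14560.

\bibitem{Terai} K. Terai, \emph{Remarks on selection problems for first-order discounted mean field games}, arXiv:2606.03580.

\bibitem{YDT} W. Yu, Q. Du, W. Tang, \emph{Beyond separability: convergence rate of vanishing viscosity approximations to mean field games via FBSDE stability}, arXiv:2505.18529.

\end{thebibliography}

\end{document}
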